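# Bandlimiting Forces Low Dimension: How to Learn from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a bounded bandlimited function of many variables is close to a function of few linear features. Suppose the inputs are independent Gaussians, the $j$-th coordinate has standard deviation $\sigma_j$ and band limit $B_j$, and $\sum_j B_j^2\sigma_j^2\le L^2$. Then the target is within $\varepsilon$ of a function of $\exp(O(L^2\log^2(L/\varepsilon)))$ linear forms, whatever the dimension $K$ is. No sparsity, low rank or Fourier integrability is assumed. As a consequence, norm-constrained two-layer ReLU networks of any width learn every such target from $O_{L,\varepsilon}(K)$ samples, while every method with a fixed kernel needs $\Omega_L(K^{\lfloor L^2\rfloor})$. The mechanism is that boundedness forces the eigenvalues of the Hessian to decay, which we express as a sharp Bernstein inequality in the trace norm. We also find the exact exponent of derivative growth at which the phenomenon disappears.

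## 1. Introduction

Most explanations of why neural networks succeed in high dimensions begin by giving the target a structure that suits them. Barron (1993) assumes a small $L^1$-type norm of the Fourier transform. Bach (2017) and the literature on multi-index models consider targets that depend on a few linear forms. On such targets networks can outperform kernel methods by large powers of the dimension (Ghorbani et al., 2021). These results leave a prior question open. Why should a target have this structure at all?

Jiang (2019) proposed a different starting point: targets that come from physical processes are bandlimited. He asked why networks overtake other methods on such tasks, and why their size does not cause overfitting. His bounds use polynomials in all $K$ variables, so they do not distinguish networks from other models. With equal bands and $\sum_jB_j^2\sigma_j^2=1$, they are informative only after exponentially many samples. Montanelli, Yang and Du (2021) approximate bandlimited functions by networks whose size depends on the $L^1$ norm of the Fourier transform. They note that this norm may be exponential in $K$. Polynomials of Rudin–Shapiro type show that this happens even for functions bounded by one.

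In this paper we show that boundedness and bandlimiting already imply the multi-index structure. The number of relevant directions depends only on the total band and the accuracy. Thus the usual hypothesis of feature learning follows from Jiang's hypothesis. For this class, it gives a statistical answer to both of his questions.

The closest earlier results are junta theorems, which approximate a function by one of few *coordinates* (Friedgut, 1998; Dinur et al., 2007; Austin, 2016). The principle that boundedness and spectral concentration together force structure comes from Dinur et al., and Eskenazis and Ivanisvili (2022) used it for learning. These theorems do not cover our class, since $\sin((x_1+\dots+x_K)/\sqrt K)$ is far from every function of few coordinates. Their direct Gaussian version concludes that the function is nearly constant (O'Donnell and Zhao, 2016). De, Mossel and Neeman (2019) test whether a function depends on few linear forms. Dimension-free approximation by such functions is known for norms (De et al., 2026; Nadimpalli, 2026), where convexity is available.

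## 2. Problem Formulation

### 2.1. Learning with Gaussian Inputs

We observe $N$ independent pairs $(X_i,Y_i)$ with $X_i\sim\mathcal N(\mu,\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2))$. The labels lie in $[-1,1]$ and satisfy $\mathbf E[Y\mid X]=f(X)$. Noiseless labels are a special case. The expected risk of a model $h$ is $R(h)=\mathbf E(h(X)-f(X))^2$, and its empirical risk is $N^{-1}\sum_i(h(X_i)-Y_i)^2$.

### 2.2. The Bandlimiting Property

As in Corollary 2 of Jiang (2019), each coordinate has its own band. The target $f:\mathbb R^K\to[-1,1]$ is continuous, and its distributional Fourier transform is supported in $\prod_j[-B_j,B_j]$. We standardize the inputs, so that $X\sim\mathcal N(0,I)$ and the bands become $b_j=B_j\sigma_j$. We call such an $f$ **$L$-bandlimited** if
$$\sum_{j=1}^K b_j^2\le L^2 .$$
Equal bands correspond to $b_j=L/\sqrt K$, the usual scale of the weights of a neuron.

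By Bernstein's inequality, $\partial_j$ acts on bounded functions with this spectrum with norm at most $b_j$. Writing $|\cdot|$ for the Euclidean norm of a vector or tensor, we obtain
$$|\nabla^kf(x)|\le L^k,\qquad \|\Delta^k f\|_\infty\le L^{2k}. \tag{1}$$

For a positive semidefinite matrix $M$, let $\tau_r(M)$ be the sum of its eigenvalues after the $r$ largest. Equivalently, $\tau_r(M)$ is the minimum of $\operatorname{tr}((I-P)M)$ over orthogonal projections $P$ of rank at most $r$. Put $M_f=\mathbf E\,\nabla f\,\nabla f^{\top}$. The Poincaré inequality, applied conditionally on $PX$, gives
$$\mathbf E\big(f(X)-\mathbf E[f(X)\mid PX]\big)^2\le\operatorname{tr}((I-P)M_f). \tag{2}$$
This is the standard active subspace bound (Constantine et al., 2014; Zahm et al., 2020).

Throughout, $L\ge1$, $0<\varepsilon\le1/2$ and $\ell=\log(2L/\varepsilon)$. The positive constants $c,C$ may change from line to line. They never depend on $K$, $L$, $\varepsilon$ or $f$.

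## 3. Low-Dimensional Structure

### 3.1. Existence of Few Features

**Theorem 1 (existence).** *Let $f$ be $L$-bandlimited. Then $\tau_r(M_f)\le\varepsilon^2$ for some*
$$r\le\exp(CL^2\ell^2).$$
*Consequently there are a projection $P$ of rank at most $r$ and a function $g$ with*
$$\mathbf E\,(f(X)-g(PX))^2\le\varepsilon^2 .$$
*For $\varepsilon=1/3$ and every large $L$, some $L$-bandlimited function requires $r\ge\exp(cL^{2/3})$.*

**Proof sketch:** Perturb the input variances along $n$ eigenvectors of the mean Hessian. The mean of $f$ stays bounded, and it is close to a polynomial of degree $O(n^{1/3})$ in the perturbation. This bounds the sum of the $n$ largest absolute eigenvalues. A sampling argument then assembles the local information into one subspace. The full proof is in Appendix A. ∎

The dimension does not enter the bound. As in Friedgut's theorem, the number of features cannot be polynomial in the complexity parameter.

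### 3.2. Quantitative Analysis

#### 3.2.1. Strictly Bandlimited Targets

By (1), the squared eigenvalues of the Hessian sum to at most $L^4$. This alone would permit $K$ eigenvalues of size $L^2/\sqrt K$. For a bounded bandlimited function, much more is true at every point. We order the eigenvalues $\lambda_i$ by decreasing absolute value.

**Theorem 2 (Bernstein inequality in the trace norm).** *If $f$ is $L$-bandlimited, then for every $x$ and $1\le n\le K$,*
$$\sum_{i=1}^n|\lambda_i(\nabla^2f(x))|\le CL^2\log(en).$$
*For every even $K$, some $L$-bandlimited $f$ has $\sum_{i=1}^K|\lambda_i(\nabla^2f(0))|\ge\pi^{-1}L^2\log K$.*

**Proof sketch:** Running the heat equation backwards for time $t$ costs a factor of at most $e^{tL^2}$. This lets us run it forwards in some directions and backwards in others. A harmonic majorant bounds the initial speed of the resulting flow. The full proof is in Appendix B. ∎

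#### 3.2.2. Approximately Bandlimited Targets

Theorem 1 survives when the derivative bounds hold only on average and grow faster than exponentially. For smooth bounded $f$, define
$$\|f\|_{L,\kappa}^2=\|f\|_\infty^2+\sum_{k\ge1}\frac{\mathbf E|\nabla^kf(X)|^2}{(2L^2)^k\,(k!)^\kappa}.$$
By (1), an $L$-bandlimited function has $\|f\|_{L,0}^2\le2$.

**Theorem 3 (threshold).**

*(a) If $0\le\kappa<1/2$, there is $r\le\exp(C_\kappa L^2\ell^2)$ such that, in every dimension and for every smooth bounded $f$,*
$$\tau_r(M_f)\le\varepsilon^2\|f\|_{L,\kappa}^2. \tag{3}$$

*(b) No dimension-free bound holds at $\kappa=1/2$. The function $f(x)=\cos|x|$ has $\|f\|_{5,1/2}\le C$. For each fixed $r$ and all large $K$, every function of $r$ linear forms has risk at least $0.07$ for this target.*

**Proof sketch:** In the argument for Theorem 1, the degree $n^{1/3}$ becomes $n^{1/(3-2\kappa)}$. This beats the trivial bound $\sqrt n$ exactly when $\kappa<1/2$. Part (a) is proved in Appendix A and part (b) in Appendix C. ∎

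The function $\cos|x|$ has its spectrum in the unit ball. So a Euclidean band limit is not enough when the data are centred at a specially chosen point. It is enough for most centres.

**Corollary 1.** *Let $f$ be continuous, with $|f|\le1$ and spectrum in the Euclidean ball of radius $L$. Put $f_\mu=f(\mu+\cdot)$. For some $r\le\exp(CL^2\ell^2)$,*
$$\limsup_{T\to\infty}\frac1{(2T)^K}\int_{[-T,T]^K}\tau_r(M_{f_\mu})\,d\mu\le\varepsilon^2 .$$

## 4. Conditions for Learning from Linearly Many Samples

A bandlimited model of unrestricted size can take any values at finitely many points, so fitting the data is not enough. A dimension-free bound on the weights is enough. Consider networks
$$h(x)=\sum_i a_i\,(w_i\cdot x-c_i)_+$$
with any finite number of units and with output clipped to $[-1,1]$. The *path norm* of such a network is $\sum_i|a_i|(|w_i|+|c_i|)$.

**Theorem 4 (sufficient condition).** *Let $f$ be $L$-bandlimited and put $V=\exp(CL^4\ell^3)$.*

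*(a) Some network of path norm at most $V$ has $R(h)\le\varepsilon^2$.*

*(b) Suppose $N\ge C\varepsilon^{-4}(V^2K+\log(1/\delta))$. With probability at least $1-\delta$, every network of path norm at most $V$ whose empirical risk is within $\varepsilon^2$ of the infimum over such networks has $R(h)\le3\varepsilon^2$.*

**Proof sketch:** Theorem 1 reduces $f$ to a polynomial of bounded degree in boundedly many linear forms. Polarization turns this polynomial into a network. Part (b) follows from the usual Rademacher bound. The full proof is in Appendix D. ∎

The width does not appear in the theorem. With noiseless labels, every network of path norm at most $V$ and training error at most $\varepsilon^2$ generalizes.

## 5. Non-equivalence of Learners

Call a learner *linear* if its output lies in a space of dimension at most $N$ chosen without looking at the labels. This covers kernel regression with any fixed kernel, including the neural tangent kernel, and all linear smoothers.

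**Theorem 5 (non-equivalence).** *Fix $L$, take $b_j=L/\sqrt K$, and let $K\to\infty$.*

*(a) With noisy labels and $N\le cK$, every learner has mean expected risk at least $c$ on some $L$-bandlimited target.*

*(b) With $N=o(K^{\lfloor L^2\rfloor})$, every linear learner has mean expected risk at least $1/4-o(1)$ on some $L$-bandlimited target, even with noiseless labels.*

**Proof sketch:** Both parts use plane waves with random frequencies. Part (a) is Fano's inequality. Part (b) is the dimension argument of Barron (1993) and Kamath et al. (2020). The full proof is in Appendix E. ∎

Networks therefore attain the optimal dependence on $K$ over the whole class. Linear learners lose a power of $K$ that grows without bound as $L$ grows.

## 6. Non-ideal Cases with Other Inputs

The next two results, proved in Appendix F, relax the Gaussian assumption.

**Corollary 2 (independent inputs).** *Theorem 4 holds when the coordinates of $X$ are independent with mean zero and variance one, provided*
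$$\max_j b_j\,\mathbf E|X_j|^3\le\exp(-CL^4\ell^3).$$

With equal bands and large $K$, this covers the uniform distributions on the solid cube and the Boolean cube.

**Corollary 3 (dependent inputs).** *Let $X$ have density $e^{-W}$, where $W(x)-|x|^2/2$ is convex. Every $L$-bandlimited $f$ is approximated with mean squared error at most $\varepsilon^2$ by a function of at most $\exp(CL^8/\varepsilon^4)$ linear forms.*

## 7. Final Remarks

Low intrinsic dimension need not be a separate assumption about a bounded bandlimited task. It follows from the band limit, and networks can exploit it while fixed kernels cannot.

Our bounds are meant for moderate $L$ and large $K$. They concern samples, and we make no claim about training time. Two quantitative questions remain. At fixed accuracy, the logarithm of the number of features lies between $L^{2/3}$ and $L^2\log^2L$, up to constants. At fixed $L$, we do not know whether polynomially many features in $1/\varepsilon$ suffice.

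# Appendix

## A. Proof of Theorem 1 (existence)

We prove (3) for every $\kappa\in[0,1/2)$. With $\kappa=0$ and (2), this gives the upper bound of Theorem 1. Constants in this appendix may depend on $\kappa$.

We write $\|\cdot\|_q$ for Gaussian $L^q$ norms and $\|\cdot\|_{S_p}$ for the $\ell_p$ norm of the singular values. Let $H_k$ be the Hermite tensor, so that $\langle v^{\otimes k},H_k(x)\rangle=\mathrm{He}_k(v\cdot x)$ for unit $v$. We use three standard facts.

* **Hermite expansion.** The degree-$k$ component of $\varphi$ is $\varphi_k=\langle\mathbf E\nabla^k\varphi,H_k\rangle/k!$. It satisfies $\|\varphi_k\|_2^2=|\mathbf E\nabla^k\varphi|^2/k!$ and $\|\varphi_k\|_4\le3^{k/2}\|\varphi_k\|_2$. The same holds for vector-valued $\varphi$.
* **Bernstein's inequality for polynomials.** If $q$ has degree at most $J$, then $|q'(0)|\le J\max_{[-1,1]}|q|$.
* **K-convexity** (Tomczak-Jaegermann, 1974; Pisier, 1982). For $1<p<\infty$, the projection onto Hermite degree one is bounded on Gaussian $L^2$ with values in $S_p$. The bound depends only on $p$.

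Fix $p$ with $\frac{3-2\kappa}{2-2\kappa}<p<2$, which is possible because $\kappa<1/2$. Put
$$\|\varphi\|_*^2=\|\varphi\|_\infty^2+\sum_{k\ge1}(k!)^{-\kappa}\,\mathbf E|\nabla^k\varphi|^2 .$$

**Lemma 1.** $\|\mathbf E\nabla^2\varphi\|_{S_p}\le C\|\varphi\|_*$.

*Proof.* Assume $\|\varphi\|_*=1$. Rotate so that $\mathbf E\nabla^2\varphi$ is diagonal, with entries $\lambda_i$ of decreasing absolute value. Fix $n\le K$ and choose signs $a_i$ with $a_i\lambda_i=|\lambda_i|$. For $-1<s<1$, let $\psi(s)$ be the mean of $\varphi$ when the variance of $x_i$ is changed to $1+a_is$ for each $i\le n$. Then $|\psi(s)|\le1$.

The density of $\mathcal N(0,1+s)$ relative to $\mathcal N(0,1)$ is $\sum_j(s/2)^j\mathrm{He}_{2j}/j!$, and its squared $L^2$ norm is $(1-s^2)^{-1/2}$. Multiplying $n$ such densities gives $\sum_js^jQ_j$, where $Q_j$ has pure Hermite degree $2j$ and $\sum_js^{2j}\|Q_j\|_2^2=(1-s^2)^{-n/2}$. Hence
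$$\frac{(n/2)^j}{j!}\le\|Q_j\|_2^2\le\frac{(n+j)^j}{j!}. \tag{4}$$

Thus $\psi(s)=\sum_jc_js^j$ with $c_j=\mathbf E\,\varphi_{2j}Q_j$. In particular $c_1=\frac12\sum_{i\le n}|\lambda_i|$. Since $\|\varphi_{2j}\|_2^2\le((2j)!)^{\kappa-1}\le(j!)^{2\kappa-2}$, we have
$$c_j^2\le\frac{(n+j)^j}{(j!)^{3-2\kappa}}\le\Big(\frac{e^3(n+j)}{j^{3-2\kappa}}\Big)^j .$$
This is at most $4^{-j}$ for $j>J:=\lceil100\,n^{1/(3-2\kappa)}\rceil$. So the polynomial $\sum_{j\le J}c_js^j$ is bounded by $2$ on $[-1,1]$, and Bernstein's inequality gives $c_1\le2J$. Therefore
$$|\lambda_n|\le 4J/n\le404\,n^{-(2-2\kappa)/(3-2\kappa)}.$$
The right side is $p$-summable. ∎

The next lemma combines Maurey's sampling argument with the idea of tensorizing a matrix functional (compare Chen and Tropp, 2014).

**Lemma 2.** *Let $u\in\mathbb R^K$ be a square-integrable function of independent variables $g_1,\dots,g_n$, and let $\mathbf E_j$ integrate out $g_j$. For all positive integers $r,m$,*
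$$\tau_{m^n}(\mathbf E\,uu^\top)\le2\sum_{j=1}^n\mathbf E\Big[\tau_r(\mathbf E_juu^\top)+\sqrt{r/m}\,(\mathbf E_j|u|^4)^{1/2}\Big].$$

*Proof.* Draw $m$ independent copies of each $g_j$, and let $\hat{\mathbf E}_j$ average over the copies of $g_j$. Fix the other variables. Put $Z=(\hat{\mathbf E}_j-\mathbf E_j)uu^\top$, let $P$ project onto the top $r$ eigenvectors of $\mathbf E_juu^\top$, and let $Q=I-P$.

Write $Z=PZ+QZP+QZQ$. The first two terms have rank at most $r$, so each has trace norm at most $\sqrt r\,|Z|$. The mean of $|Z|^2$ is at most $\mathbf E_j|u|^4/m$. The last term is a difference of two positive semidefinite matrices, each of mean trace $\tau_r(\mathbf E_juu^\top)$. So the mean of $\|Z\|_{S_1}$ is at most twice the bracket in the statement.

The matrix $\hat M=\hat{\mathbf E}_1\cdots\hat{\mathbf E}_nuu^\top$ has rank at most $m^n$. With $M=\mathbf E\,uu^\top$,
$$\hat M-M=\sum_j\hat{\mathbf E}_1\cdots\hat{\mathbf E}_{j-1}\mathbf E_{j+1}\cdots\mathbf E_n(\hat{\mathbf E}_j-\mathbf E_j)uu^\top .$$
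In the $j$-th term the other variables have their original laws and are independent of the copies of $g_j$. Projecting onto the kernel of $\hat M$ shows that $\tau_{m^n}(M)\le\|M-\hat M\|_{S_1}$. Now take expectations and use the triangle inequality. ∎

From here on, the $g_j$ are independent standard Gaussian vectors.

**Lemma 3.** *Let $u:\mathbb R^K\to\mathbb R^K$ and its weak Jacobian $Du$ be in Gaussian $L^2$. Put*
$$\Psi_k(g_2,\dots,g_k)=\mathbf E_1\,Du\big((g_1+\dots+g_k)/\sqrt k\big).$$
*For positive integers $r,d$ and $r'=1+dr^{2d}$,*
$$\tau_{r'}(\mathbf E\,uu^\top)\le r^{1-2/p}\sum_{k=1}^dC^k\,\mathbf E\|\Psi_k\|_{S_p}^2+\sum_{k>d}\|u_k\|_2^2 .$$

*Proof.* Fix $k\ge1$ and write $u_k=\langle T,H_k\rangle/k!$, where $T$ is a symmetric $k$-linear map into $\mathbb R^K$. Put $U=T(g_1,\dots,g_k)$ and $A=T(\cdot,g_2,\dots,g_k)$. Then
$$\mathbf E\,u_ku_k^\top=\frac{\mathbf E\,UU^\top}{k!},\qquad \mathbf E_1UU^\top=AA^\top,\qquad\mathbf E_1|U|^4\le3|A|^4 .$$

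The component of $\Psi_k$ of degree one in each of $g_2,\dots,g_k$ is $k^{-(k-1)/2}A$. This follows from Gaussian integration by parts for polynomial $u$, and in general by density. Applying K-convexity in each variable gives
$$\mathbf E\|A\|_{S_p}^2\le C^kk^{k-1}\,\mathbf E\|\Psi_k\|_{S_p}^2 .$$

We have $\tau_r(AA^\top)\le r^{1-2/p}\|A\|_{S_p}^2$ and $|A|\le\|A\|_{S_p}$. Also $r^{-1/2}\le r^{1-2/p}$, because $p>4/3$. Apply Lemma 2 to $U$ with $m=r^2$. Its $k$ terms are equal by symmetry, and $k^k/k!\le e^k$, so
$$\tau_{r^{2k}}(\mathbf E\,u_ku_k^\top)\le C^kr^{1-2/p}\,\mathbf E\|\Psi_k\|_{S_p}^2 .$$
Finally, $\mathbf E\,uu^\top=\sum_k\mathbf E\,u_ku_k^\top$, and the term $k=0$ has rank at most one. Sum the bounds using $\tau_{a+b}(M+M')\le\tau_a(M)+\tau_b(M')$. ∎

**Small total band.** Let $\|\varphi\|_*=1$ and $u=\nabla\varphi$. For fixed $g_2,\dots,g_k$, put
$$\tilde\varphi(g)=\varphi\big((g+g_2+\dots+g_k)/\sqrt k\big).$$
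Then $\Psi_k=k\,\mathbf E_g\nabla^2\tilde\varphi$, and the mean of $\|\tilde\varphi\|_*^2$ over $g_2,\dots,g_k$ is at most one. Lemma 1 gives $\mathbf E\|\Psi_k\|_{S_p}^2\le Ck^2$. Moreover
$$\|u_k\|_2^2\le\sqrt{(k+1)!}\,/\,k!\,.$$
This also gives $\|u\|_4\le\sum_k3^{k/2}\|u_k\|_2\le C$.

For $0<\eta\le1/2$, apply Lemma 3 with $d=\lceil C\log(1/\eta)\rceil$ and with $r$ a sufficiently large constant power of $1/\eta$. By homogeneity, there is $r_\eta\le\exp(C\log^2(1/\eta))$ such that every $\varphi$ satisfies
$$\tau_{r_\eta}(M_\varphi)\le\eta\|\varphi\|_*^2,\qquad\|\nabla\varphi\|_4^2\le C\|\varphi\|_*^2. \tag{5}$$

**General total band.** Let $n=\lceil2L^2\rceil$, write $X=(g_1+\dots+g_n)/\sqrt n$, and put $u=\nabla f(X)$. Let $\varphi$ denote $f(X)$ as a function of $g_j$, with the other blocks fixed. Then $u=\sqrt n\,\nabla\varphi$, and
$$\mathbf E\|\varphi\|_*^2\le\|f\|_\infty^2+\sum_{k\ge1}\frac{\mathbf E|\nabla^kf|^2}{n^k(k!)^\kappa}\le\|f\|_{L,\kappa}^2 .$$
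Lemma 2 and (5) yield
$$\tau_{m^n}(M_f)\le2n^2\big(\eta+C\sqrt{r_\eta/m}\big)\|f\|_{L,\kappa}^2 .$$
Take $\eta=\varepsilon^2/(4n^2)$ and $m=\lceil C^2r_\eta/\eta^2\rceil$. Then $m^n\le\exp(CL^2\ell^2)$, which proves (3).

**The lower bound.** We use a smooth version of the Boolean address function. Let $x\in\mathbb R^m$ and $y\in\mathbb R^{2^m}$. Let $\xi_a$, for $a\in\{\pm1\}^m$, be the rows of an orthogonal Hadamard matrix, with entries $\pm2^{-m/2}$.

Let $s$ be the sign function convolved with the probability density proportional to $(\sin(\Lambda t/4)/t)^4$. Then $|s|\le1$, the band of $s$ is $\Lambda$, and $\|s-\operatorname{sign}\|_1\le C/\Lambda$. Define
$$f(x,y)=\sum_a\sin(\xi_a\cdot y)\prod_{i=1}^m\frac{1+a_is(x_i)}2,\qquad f^\circ(x,y)=\sin(\xi_{\operatorname{sign}x}\cdot y).$$
The products form a probability vector, so $|f|\le1$. Also $|f-f^\circ|\le\min\{2,\sum_i|s(x_i)-\operatorname{sign}x_i|\}$. Taking $\Lambda=Cm$ gives $\|f-f^\circ\|_2\le1/10$. The squared total band of $f$ is $m\Lambda^2+1=O(m^3)$.

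Any $r$ linear forms in $(x,y)$ are functions of $(x,Py)$ for some projection $P$ of rank at most $r$. The conditional mean of $\sin(\xi_a\cdot y)$ given $Py$ has absolute value at most $|P\xi_a\cdot y|$. Hence
$$\|\mathbf E[f^\circ\mid x,Py]\|_2^2\le2^{-m}\sum_a|P\xi_a|^2\le r2^{-m}.$$
On the other hand, $\|f^\circ\|_2^2=(1-e^{-2})/2>0.43$. If $r\le2^m/6$, every function of these forms is at distance more than $1/2$ from $f^\circ$, and so more than $1/3$ from $f$. Take $m=\lfloor cL^{2/3}\rfloor$. ∎

## B. Proof of Theorem 2

By scaling, assume $L=1$. Fix $x$ and $n$. Choose a symmetric matrix $A$ of rank $n$, with nonzero eigenvalues $\pm1$, such that $\operatorname{tr}(A\nabla^2f(x))=\sum_{i\le n}|\lambda_i|$.

The operator $\mathcal D=\sum_{i,j}A_{ij}\partial_i\partial_j$ is bounded on the Banach space of bounded complex functions with the given spectrum. Thus $\psi(s)=(e^{s\mathcal D/2}f)(x)$ is entire, and we must bound $2\psi'(0)$.

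On this space, for a unit vector $v$ and $\operatorname{Re}z>0$, the operator $e^{z\partial_v^2/2}$ is convolution along $v$ with $(2\pi z)^{-1/2}e^{-t^2/(2z)}$. To see this, integrate the Taylor series term by term, which (1) justifies. The kernel has $L^1$ norm $(|z|/\operatorname{Re}z)^{1/2}$. Also $\|\Delta\|\le1$. We obtain two bounds.

* For real $s$, write $e^{s\mathcal D/2}=e^{(|s|\Delta+s\mathcal D)/2}e^{-|s|\Delta/2}$. The first factor is a Gaussian average, so $|\psi(s)|\le e^{|s|/2}$.
* For complex $|s|\le n$, write $e^{s\mathcal D/2}=e^{(2n\Delta+s\mathcal D)/2}e^{-n\Delta}$. Here $z=2n\pm s$ in $n$ directions and $z=2n$ in the others. So $|\psi(s)|\le3^{n/2}e^n\le e^{2n}$.

On the upper half-disc of radius $n$, with $s=\rho e^{i\theta}$, consider the harmonic function
$$U(s)=\operatorname{Im}\Big(s\log\frac{en}s\Big)+\frac\pi2\operatorname{Re}s=\rho\Big[\sin\theta\,\log\frac{en}\rho+\Big(\frac\pi2-\theta\Big)\cos\theta\Big].$$
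It equals $\pi\rho/2$ on the diameter, and it is at least $n(\sin^2\theta+\cos^2\theta)=n$ on the arc. By the maximum principle, $\log|\psi|\le2U$.

At $\rho=1/\log(en)$ we have $U\le1+1/e+\pi/2<3$. The same argument applies to the lower half-disc. Cauchy's estimate now gives $|\psi'(0)|\le e^6\log(en)$.

For sharpness, we combine a product of Rudin–Shapiro type with the logarithmic growth of triangular truncation (Kwapień and Pełczyński, 1970). Let $K=2m$, let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices, and put
$$f(x,y)=\operatorname{Im}\big[e^{ix_1\mathsf X}e^{iy_1\mathsf Y}\cdots e^{ix_m\mathsf X}e^{iy_m\mathsf Y}\big]_{11}.$$
Then $|f|\le1$ and every band is one, so $L^2=K$. Since $\mathsf{XY}=-\mathsf{YX}=i\mathsf Z$, the Hessian at zero has zero diagonal blocks and off-diagonal block $-S$. Here $S_{jk}=1$ for $j\le k$ and $S_{jk}=-1$ otherwise.

Let $W$ be the cyclic shift with a minus sign in its corner entry, so that $W^m=-I$. Then $S=\sum_{t<m}W^t=2(I-W)^{-1}$. The trace norm of the Hessian is therefore
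$$2\sum_{t=0}^{m-1}\frac1{\sin(\pi(2t+1)/2m)}\ge\frac{4m}\pi\sum_{t=0}^{m-1}\frac1{2t+1}\ge\frac K\pi\log K .$$
Rescaling gives any other $L$. ∎

## C. Proof of Theorem 3(b) and Corollary 1

**Theorem 3(b).** The function $f=\cos|x|$ is radial. Its odd components vanish, and $f_{2j}$ is a multiple of the polynomial $Q_j$ from Lemma 1, taken with $n=K$ and all signs positive. Thus $\|f_{2j}\|_2^2=c_j^2/\|Q_j\|_2^2$, where
$$\sum_jc_js^j=\psi(s)=\mathbf E\cos(\sqrt{1+s}\,|X|).$$

The function $\psi$ is entire. Put $a=|\operatorname{Im}\sqrt{1+s}|$, so that $a\le\min(|s|,|s|^{1/2})$. Gaussian concentration gives
$$|\psi(s)|\le\mathbf Ee^{a|X|}\le e^{a\sqrt K+a^2/2}\le e^{2\sqrt K|s|}.$$
By Cauchy's estimate, $|c_j|\le(2e\sqrt K/j)^j$. With (4) this gives $\|f_{2j}\|_2^2\le(8e^2)^j/j!$, and hence $\|f_m\|_2^2\le(4e)^m/\sqrt{m!}$ for all $m$. Therefore
$$\mathbf E|\nabla^kf|^2=k!\sum_{m\ge k}\binom mk\|f_m\|_2^2\le k!\sum_{m\ge k}\frac{(8e)^m}{\sqrt{m!}}\le C(8e)^k\sqrt{k!}.$$
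Since $8e<50$, we have $\|f\|_{5,1/2}\le C$.

Let $P$ have fixed rank and let $K\to\infty$. Then $|X|-|(I-P)X|\to0$ in probability, and $|(I-P)X|$ is independent of $PX$. Moreover $|(I-P)X|-\sqrt K$ tends in law to $Z\sim\mathcal N(0,1/2)$. So the least risk has lower limit at least
$$\min_\theta\operatorname{Var}\cos(\theta+Z)=\tfrac12(1-e^{-1/2})^2>0.07 .\qquad∎$$

**Corollary 1.** Choose a real Schwartz function $w$ with $\int w^2=1$ and spectrum in the ball of radius $L$. The Leibniz rule gives
$$w\,\nabla^kf=\sum_{i=0}^k(-1)^i\binom ki\operatorname{Sym}\nabla^{k-i}(f\,\nabla^iw).$$
The function $f\,\nabla^iw$ has Lebesgue $L^2$ norm at most $L^i$, and its spectrum lies in the ball of radius $2L$. By Plancherel's theorem, $\int w^2|\nabla^kf|^2\le(3L)^{2k}$.

This holds for every translate of $w$, so $\int w(\mu-y)^2\|f_\mu\|_{3L,0}^2\,d\mu\le2$ for all $y$. By (3), a suitable $r\le\exp(CL^2\ell^2)$ satisfies
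$$\int w(\mu-y)^2\,\tau_r(M_{f_\mu})\,d\mu\le\varepsilon^2\qquad\text{for all }y.$$
Average $y$ over $[-T,T]^K$. Convolution with $w^2$ changes the uniform density on this cube by $o(1)$ in $L^1$. Since $\tau_r(M_{f_\mu})\le L^2$, the claim follows. ∎

## D. Proof of Theorem 4 (sufficient condition)

**(a)** By Theorem 1, choose $1\le r\le\exp(CL^2\ell^2)$ with $\tau_r(M_f)\le\varepsilon^2/32$. Let $P$ project onto those of the top $r$ eigenvectors whose eigenvalues exceed $\lambda=\varepsilon^2/(32r)$. By (2), the function $g=\mathbf E[f\mid PX]$ is within $\varepsilon/4$ of $f$ in $L^2$.

Conditional expectation commutes with the Hermite projections, so $\|g_k\|_2^2\le\min(1,L^{2k}/k!)$. Truncating at degree $d=\lceil C(L^2+\ell)\rceil$ costs at most another $\varepsilon/4$.

Write $g_k=\langle T_k,H_k\rangle/\sqrt{k!}$, where $T_k$ is a symmetric tensor on the range of $P$ with $|T_k|\le1$. In an orthonormal basis $(e_i)$ of that range, the absolute values of its entries sum to at most $r^{k/2}$. For independent random signs $\delta_t$,
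$$\operatorname{Sym}(e_{i_1}\otimes\dots\otimes e_{i_k})=\frac1{k!}\,\mathbf E_\delta\Big[\delta_1\cdots\delta_k\Big(\sum_t\delta_te_{i_t}\Big)^{\otimes k}\Big].$$
The vectors on the right have length at most $k$. With $q_k=\mathrm{He}_k/\sqrt{k!}$, we obtain a finite sum
$$\sum_{k\le d}g_k(x)=\sum_i\alpha_i\,q_{k_i}(v_i\cdot x),\qquad\sum_i|\alpha_i|\le S:=(d+1)(e\sqrt r)^d,$$
where the $v_i$ are unit vectors in the range of $P$. (A constant term is kept as it is and costs one unit with $w=0$.)

For $1\le k\le d$, put $\phi_k(t)=q_k(t)\chi(t/\rho)$. Here $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put $\phi_0=1$. Hölder's inequality gives
$$\|q_k-\phi_k\|_2\le2\cdot3^{d/2}e^{-\rho^2/8}.$$
With $\rho=C\sqrt{\log(S/\varepsilon)}$, the function
$$h_0(x)=\sum_i\alpha_i\,\phi_{k_i}(v_i\cdot x)$$
is within $3\varepsilon/4$ of $f$. Each $\phi_k$ and its first three derivatives are bounded by $\Gamma=(Cd\rho)^{d+3}$.

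For $k\ge1$, the piecewise linear interpolants of $\phi_k$ on $[-2\rho,2\rho]$, extended by zero, converge to it uniformly on $\mathbb R$. Their slopes have total variation at most $\int|\phi_k''|\le4\rho\Gamma$. So $h_0$ is a uniform limit of unclipped networks of path norm at most
$$4\rho(1+2\rho)\Gamma S\le\exp(CL^4\ell^3).$$
Clipping can only reduce the error. This proves (a).

**(b)** By the contraction principle, networks of path norm at most $V$ have Rademacher complexity at most $2V\sqrt{(K+1)/N}$ (Bartlett and Mendelson, 2002; Bach, 2017). This uses only $\mathbf E|X|^2=K$. The clipped square loss is $4$-Lipschitz and takes values in $[0,4]$.

By symmetrization, contraction and the bounded differences inequality, with probability at least $1-\delta$ every empirical risk in the class is within
$$C\Big(V\sqrt{K/N}+\sqrt{\log(2/\delta)/N}\Big)\le\varepsilon^2/2$$
of its mean. That mean is $R(h)+\mathbf E(Y-f(X))^2$. Comparing with the network from (a) gives $R(h)\le3\varepsilon^2$. ∎

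## E. Proof of Theorem 5 (non-equivalence)

**(a)** Choose $e^{cK}$ vectors $\xi\in\{\pm K^{-1/2}\}^K$ with pairwise inner products at most $1/2$, and put $f_\xi=\frac12\sin(\xi\cdot x)$. Since
$$\mathbf E\sin(\xi\cdot X)\sin(\xi'\cdot X)=e^{-1}\sinh(\xi\cdot\xi'),$$
these targets are separated in $L^2$ by an absolute constant. Use labels in $\{\pm1\}$ with conditional mean $f_\xi$. All label probabilities lie in $[1/4,3/4]$, so the relative entropy per sample is bounded. Fano's inequality gives the claim.

**(b)** Let $f=\cos(\xi\cdot x+\theta)$, with $\xi$ uniform on $\{\pm L/\sqrt K\}^K$ and an independent $\theta$ uniform on $[0,2\pi]$. For a set $J$ of $k$ coordinates,
$$\mathbf E_X\Big[f(X)\prod_{j\in J}X_j\Big]=e^{-L^2/2}\cos(\theta+k\pi/2)\prod_{j\in J}\xi_j .$$
As functions of $(\xi,\theta)$, these coefficients are orthogonal, with second moments $\frac12e^{-L^2}(L^2/K)^k$.

Let $k_0=\lfloor L^2\rfloor$, and let $\Pi$ project onto the span of these monomials with $|J|\ge k_0$. The learner's space $U$ is independent of $f$, and $\dim\Pi U\le N$. Subtracting the $N$ largest second moments gives, for $K\ge L^2$,
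$$\mathbf E\operatorname{dist}(f,U)^2\ge\mathbf E\operatorname{dist}(\Pi f,\Pi U)^2\ge\frac{e^{-L^2}}2\sum_{k\ge k_0}\binom Kk\Big(\frac{L^2}K\Big)^k-N\Big(\frac{L^2}K\Big)^{k_0}.$$
The right side tends to $\frac12\Pr(\mathrm{Poisson}(L^2)\ge k_0)$. This is at least $1/4$, since $L^2\ge k_0$ and a Poisson variable with integer mean $k_0$ has median $k_0$. ∎

## F. Proof of Corollaries 2 and 3

**Corollary 2.** In Appendix D we have $P\preceq M_f/\lambda$ and $(M_f)_{jj}\le b_j^2$. So the $j$-th coordinate of each $v_i$ is at most $b_j/\sqrt\lambda$ in absolute value. The function $F=(f-h_0)^2$ therefore satisfies
$$\|\partial_j^3F\|_\infty\le C(S\Gamma)^2\lambda^{-3/2}b_j^3 .$$
Replace the Gaussian coordinates by the $X_j$ one at a time, as in Lindeberg's argument. The first two moments agree and $\mathbf E|X_j|^3\ge1$. By Taylor's theorem, the mean of $F$ changes by at most
$$C(S\Gamma)^2\lambda^{-3/2}L^2\max_jb_j\,\mathbf E|X_j|^3\le\varepsilon^2/4 .$$
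Hence $R(h_0)<\varepsilon^2$ under the new distribution. The rest of Appendix D is unchanged. ∎

**Corollary 3.** By Caffarelli (2000), $X$ has the law of $T(G)$, where $G$ is standard Gaussian and $T$ is $1$-Lipschitz. Put $u=\nabla f\circ T$ and $p=5/3$. Theorem 2 gives $|\lambda_n(\nabla^2f)|\le CL^2\log(en)/n$, so $\|Du\|_{S_p}\le CL^2$ almost everywhere. Also
$$\sum_{k>d}\|u_k\|_2^2\le\mathbf E|Du|^2/d\le L^4/d .$$
Apply Lemma 3 with $d=\lceil2L^4/\varepsilon^2\rceil$ and $r=\lceil e^{Cd}\rceil$. It gives $\tau_{r'}(\mathbf E\,uu^\top)\le\varepsilon^2$ with $r'\le e^{Cd^2}$.

The conditional laws of $X$ given $PX$ satisfy the same convexity assumption on their affine subspaces. They therefore have Poincaré constant at most one (Brascamp and Lieb, 1976). So (2) holds for this distribution, and the claim follows. ∎

## References

Austin, T. (2016). On the failure of concentration for the $\ell^\infty$-ball. *Israel J. Math.* 211.

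Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.

Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

Bartlett, P. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Chen, R. and Tropp, J. (2014). Subadditivity of matrix φ-entropy and concentration of random matrices. *Electron. J. Probab.* 19.

Constantine, P., Dow, E. and Wang, Q. (2014). Active subspace methods in theory and practice. *SIAM J. Sci. Comput.* 36.

De, A., Mossel, E. and Neeman, J. (2019). Is your function low-dimensional? *COLT*. arXiv:1806.10057.

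De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R. (2026). Sparsifying suprema of Gaussian processes.

Dinur, I., Friedgut, E., Kindler, G. and O'Donnell, R. (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160.

Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *STOC*.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.

Jiang, H. (2019). A new perspective on machine learning: how to do perfect supervised learning. arXiv:1901.02046.

Kamath, P., Montasser, O. and Srebro, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.

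Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.

Montanelli, H., Yang, H. and Du, Q. (2021). Deep ReLU networks overcome the curse of dimensionality for generalized bandlimited functions. *J. Comput. Math.* 39. arXiv:1903.00735.

Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.

O'Donnell, R. and Zhao, Y. (2016). Polynomial bounds for decoupling, with applications. *CCC*. arXiv:1512.01603.

Pisier, G. (1982). Holomorphic semi-groups and the geometry of Banach spaces. *Ann. of Math.* 115.

Tomczak-Jaegermann, N. (1974). The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Math.* 50.

Zahm, O., Constantine, P., Prieur, C. and Marzouk, Y. (2020). Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM J. Sci. Comput.* 42.
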